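\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inc}[1]{\langle #1\rangle}
\newcommand{\sub}{\subseteq}
\spnewtheorem{ex}{Example}{\bfseries}{\rmfamily}

\begin{document}

\title{A short completeness proof for Hannula's\\ calculus of embedded dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hannula gave a calculus for the unrestricted implication of equality and tuple generating dependencies over one relation, whose intermediate steps are inclusion dependencies over new attributes. We prove its completeness by reading a model directly off an exhaustive deduction, with no chase theorem and no simulation argument. We also show that the calculus as originally stated is unsound, and prove soundness under a restriction on its start rule that our deductions obey. The dependency to be derived is assumed to have a non-empty body and not to assert a trivial equality $x=x$.
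\end{abstract}

\section{Introduction}

Embedded dependencies say that a pattern of tuples in a database forces further tuples or equalities. Their implication problem is undecidable, already for functional and inclusion dependencies \cite{chandra85}, but the chase semi-decides it when infinite relations are allowed \cite{maier79,beeri84}. Mitchell \cite{mitchell83} axiomatized functional and inclusion dependencies by letting deductions introduce new attributes. Hannula and Kontinen \cite{hk13} carried this idea over to conditional independence, and Hannula \cite{hannula15} to all equality and tuple generating dependencies over one relation. The main result of \cite{hannula15}, its Theorem~2, states that the resulting calculus is sound and complete. In this paper we give a shorter proof of completeness and correct the soundness statement.

The completeness proofs in \cite{hk13,hannula15} first characterize implication by a chase, and then simulate that chase in the calculus. The chase of \cite{hannula15} enforces equalities by substitution. It therefore needs a well-order on values, a fairness condition and a limit of a non-monotone sequence. After the characterization (Proposition~1 there) and the simulation (Lemma~3 there), the substitutions have to be undone within the calculus. None of these steps is needed here. We apply the rules in all possible ways and observe that the derived inclusion dependencies, taken modulo the derived equalities, are the rows of a model of the premises. The goal holds in this model, and this fact is exactly the premise of the last rule of the deduction. The whole argument consists of Lemma~\ref{model} and Theorem~\ref{complete}, and it uses no outside results.

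The soundness half of the original statement is false: the start rule can assert the presence of a pattern that a relation does not contain (Example~\ref{unsound}). We prove soundness for deductions that apply this rule only to tableaux that are typed or embed in the body of the goal. Our completeness proof produces deductions of this kind, so it serves the original and the corrected calculus alike. The typed variant of the calculus needs no such restriction. Throughout, we set aside goals with an empty body and goals asserting $x=x$. The original statement fails for both, and Remark~\ref{degenerate} describes what holds for them.

Building a model from provable facts goes back to Henkin \cite{henkin49}. The form used here, forward saturation with fresh witnesses and with equality as a congruence, is familiar from coherent logic \cite{coste01,bezem05}; see also \cite[Sect.~2.2]{forssell17}. In database terms it is an oblivious chase \cite{cali12} with axiomatized equality (cf.\ \cite{carral19}). We claim no novelty for this method. The simplification comes from running it on Hannula's deductions themselves, so that nothing is left to translate. Our soundness proof follows the column-adding argument of \cite{hannula15}.

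\section{Preliminaries}

We mostly keep the notation of \cite{hannula15}. Juxtaposition of sets denotes union, and $f|_X$ denotes restriction, applied elementwise to sets of mappings. One countably infinite set $\Val=\Att$ supplies both values and attributes. A \emph{tuple}, or \emph{row}, over a finite set $P$ of attributes is a mapping $P\to\Val$. A \emph{relation} over $P$ is a possibly infinite set of such tuples, and a \emph{tableau} is a finite relation. A tableau is \emph{typed} if no value occurs in two different columns.

Let $\Val(U)$ be the set of values occurring in $U$. A \emph{valuation} on $U$ is a mapping $f$ into $\Val$ whose domain includes $\Val(U)$, and $f(U):=\{f\circ t:t\in U\}$. If $U$ is over $P$ and $r$ is over a superset of $P$, then $f$ \emph{embeds} $U$ in $r$ when $f(U)\sub r|_P$. An \emph{extension} of $f$ to $U'$ is a valuation on $U'$ that agrees with $f$ on $\Val(U)\cap\Val(U')$.

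\begin{definition}
Let $U,U'$ be tableaux over $P$, and let $x,y\in\Val(U)$.
\begin{itemize}
\item The \emph{equality generating dependency} (egd) $(U,x=y)$ holds in $r$ if $f(x)=f(y)$ for every embedding $f$ of $U$ in $r$.
\item The \emph{tuple generating dependency} (tgd) $(U,U')$ holds in $r$ if every embedding of $U$ in $r$ has an extension that embeds $U'$ in $r$.
\end{itemize}
In both cases $U$ is the \emph{body}. We call a dependency \emph{proper} if its body is non-empty and it is not of the form $(U,x=x)$.
\end{definition}

We write $\Sigma\models\sigma$ if $\sigma$ holds in every relation, finite or infinite, that satisfies $\Sigma$. The values in a dependency are bound variables. As in \cite{hannula15}, we assume that they have been renamed so that no attribute of the goal $\sigma$ is also one of its values.

\begin{definition}
The \emph{inclusion dependency} (ind) $A_1\ldots A_n\sub B_1\ldots B_n$, in which attributes may repeat, holds in $r$ if for each $s\in r$ there is $s'\in r$ with $s(A_i)=s'(B_i)$ for all $i$.
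\end{definition}

We write $x\doteq y$ for either of the ind's $xy\sub xx$ and $xy\sub yy$. Both say that the columns $x$ and $y$ are identical. For a tuple $t$ and a tableau $W$ over $P$, and a fixed list $\vec A$ of the elements of $P$, we abbreviate
\[
\inc{t}:=\big(t(\vec A)\sub\vec A\,\big),\qquad \inc{W}:=\bigwedge_{t\in W}\inc{t}.
\]
Here the values of $t$ are used as attributes. Empty conjunctions are omitted. A row $s$ is itself a valuation, and $\inc t$ says that $s\circ t\in r|_P$ for all $s\in r$. Hence
\begin{equation}\label{rows}
r\models\inc W\quad\Longleftrightarrow\quad\text{every row of $r$ embeds $W$ in $r$.}
\end{equation}

\section{Axiomatization}

The following rules are those of \cite[Definition~4]{hannula15}, written with the above abbreviation. A value is \emph{distinct} in a tgd if it occupies only one cell of that tgd.

\begin{definition}\label{rules}
Let $U,U'$ be tableaux over $P$ and let $S:=\Val(U)$. Let $U^*$ be a tableau over $PS$ with $U^*|_P=U$, and let $\id$ be the identity tuple over $PS$. The calculus consists of introduction and elimination of conjunction and four further rules.
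\begin{description}
\item[{[EE]} Equality Exchange.] From $x\doteq y$ and an ind, infer any ind obtained from the latter by changing some occurrences of $x$ to $y$ and some of $y$ to $x$.

\item[{[CS]} Chase Start.] Infer $(U^*,\{\id\})\wedge\inc U$. The attributes in $S$ are \emph{new}, and the elements of $P$ must be distinct values of $(U^*,\{\id\})$.

\item[{[CR]} Chase Rule.] From $(U,x=y)\wedge\inc{f(U)}$ infer $f(x)\doteq f(y)$. From $(U,U')\wedge\inc{f(U)}$ infer $\inc{f(U')}$, where $f$ maps $\Val(U')\setminus S$ injectively to \emph{new} attributes.

\item[{[CT]} Chase Termination.] From $(U^*,\{\id\})\wedge x\doteq y$, where $x,y\in S$, infer $(U,x=y)$. From $(U^*,\{\id\})\wedge\inc{u(U')}$, where $u$ is the identity on $S\cap\Val(U')$, infer $(U,U')$. In both cases the values in $U^*|_S$ must be distinct in $(U^*,\{\id\})$.
\end{description}
\end{definition}

\begin{definition}\label{deduction}
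Let $\Sigma\cup\{\sigma\}$ be a set of egd's and tgd's over $R$. A \emph{deduction} from $\Sigma$ is a finite sequence of formulae, each of which belongs to $\Sigma$ or is obtained from earlier ones by a rule. The new attributes of a step must occur neither in $R$ nor as attributes of earlier formulae, and its other attributes must so occur.\footnote{In \cite{hannula15} the attributes of $\Sigma$ take the place of $R$. This is the same unless $\Sigma$ is empty, in which case no deduction could begin.} We write $\Sigma\vdash\sigma$ if some deduction ends in $\sigma$.
\end{definition}

Without a further condition these rules prove too much.

\begin{ex}\label{unsound}
Let $R=\{A,B\}$, write rows as pairs, and put $U=\{(x,x)\}$, $T=\{(a,b)\}$ and $T'=\{(z,z)\}$. Applying [CS] to $U$ gives $xx\sub AB$. Applying it to $T$, with distinct values in the added columns, gives $(T^*,\{\id\})$. Now [CT] with $u(z)=x$ gives $(T,T')$. Thus $\{(T,T)\}\vdash(T,T')$, although the relation $\{(0,1)\}$ satisfies $(T,T)$ and violates $(T,T')$.
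\end{ex}

The gap is in the [CS] case of \cite[Lemma~2]{hannula15}, where a relation is joined with the set of embeddings of $U$ in it. That set may be empty. The same obstacle is pointed out in \cite[Sect.~7]{hannula15} for the typed start rule, but it affects [CS] as well. The following condition removes it.

\begin{definition}
A deduction of $\sigma$ is \emph{safe} if every tableau $U$ to which it applies [CS] is typed or embeds in the body of $\sigma$.
\end{definition}

\section{Soundness Theorem}

We first record the meaning of the tgd shared by [CS] and [CT]. In the notation of Definition~\ref{rules}, call a relation $r$ over a superset of $PS$ \emph{$U$-full} if every embedding of $U$ in $r$ agrees on $S$ with some row of $r$.

\begin{lemma}\label{full}
Under the side condition of {\rm[CS]}, every $U$-full relation satisfies $(U^*,\{\id\})$. Under that of {\rm[CT]}, every relation satisfying $(U^*,\{\id\})$ is $U$-full.
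\end{lemma}
\begin{proof}
An embedding of $U^*$ in a $U$-full relation also embeds $U$, so it agrees on $S$ with a row. No element of $P$ is a value of $U^*$, so this row is the required extension to $\id$.

For the second claim, let $h$ embed $U$ in $r$. The cells of $U^*$ outside the columns $P$ hold values that occur nowhere else, so $h|_S$ extends to an embedding of $U^*$. Its extension to $\id$ gives a row of $r$ that agrees with $h$ on $S$.\qed
\end{proof}

\begin{theorem}\label{sound}
Let $\Sigma\cup\{\sigma\}$ be a finite set of egd's and tgd's over $R$, with $\sigma$ proper. If $\sigma$ has a safe deduction from $\Sigma$, then $\Sigma\models\sigma$.
\end{theorem}
\begin{proof}
Let $r$ be a relation over $R$ that satisfies $\Sigma$. We may assume that the body $T$ of $\sigma$ embeds in $r$, since otherwise $\sigma$ holds vacuously. In particular $r\neq\emptyset$. We go through the deduction and add columns to $r$ so that each formula in turn becomes true. The restriction to the old columns is never changed. Hence earlier formulae stay true, and in the end the original relation satisfies $\sigma$. The conjunction rules and [EE] clearly preserve truth.

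\paragraph{Case {\rm[CS]}, and {\rm[CR]} for a tgd.}
Let $W$ be $U$ or $f(U')$, respectively. Let $r'$ consist of all tuples that extend a row of $r$ to the new attributes and embed $W$ in $r$. We check that every row $s$ of $r$ has such an extension. Then $r'$ restricts to $r$, and $r'\models\inc W$ by \eqref{rows}.

For [CS] all values of $W=U$ are new, so one embedding of $U$ in $r$ suffices. If $U$ embeds in $T$, compose with the embedding of $T$. If $U$ is typed, send each value in column $A$ to $s(A)$. Moreover, $r'$ is $U$-full by construction, so it satisfies $(U^*,\{\id\})$ by Lemma~\ref{full}.

For [CR], the valuation $s\circ f$ embeds $U$ in $r$ by \eqref{rows}, so it has an extension $g$ that embeds $U'$. Extend $s$ by $f(z)\mapsto g(z)$ for $z\in\Val(U')\setminus S$.

\paragraph{Case {\rm[CR]} for an egd.}
For each row $s$, the valuation $s\circ f$ embeds $U$ in $r$ by \eqref{rows}. Hence $s(f(x))=s(f(y))$.

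\paragraph{Case {\rm[CT]}.}
Let $h$ embed $U$ in $r$. By Lemma~\ref{full}, it agrees on $S$ with a row $s$. For an egd, $h(x)=s(x)=s(y)=h(y)$. For a tgd, $s\circ u$ is an extension of $h$, and it embeds $U'$ by \eqref{rows}.\qed
\end{proof}

\section{Saturated Deductions}\label{saturation}

Fix a finite set $\Sigma$ of egd's and tgd's over $R$, and a tableau $T$ over $R$ with no values in $R$. Form $T^*$ by filling the added columns with pairwise different fresh values, so that the side conditions of both [CS] and [CT] hold.

Let the deduction $D_0$ list $\Sigma$, the instance $(T^*,\{\id\})\wedge\inc T$ of [CS], and its conjuncts. To obtain $D_{n+1}$, continue $D_n$ with every application of [EE], and of [CR] to a member of $\Sigma$, whose premises are conjunctions of formulae of $D_n$. Split each conclusion into its conjuncts. Up to the choice of new attributes there are finitely many such applications. We perform each once, with attributes not used before, so $D_{n+1}$ is again a deduction.

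Let $\Delta$ be the set of all formulae occurring in some $D_n$, and put
\[
F:=\{t : t\text{ is a tuple over $R$ and }\inc t\in\Delta\}.
\]
Thus $T\sub F$. Any finitely many members of $\Delta$ lie in one $D_n$, so any of the above applications with premises in $\Delta$ has been performed.

Write $x\approx y$ if $x$ and $y$ are the same value or $x\doteq y$ is in $\Delta$. This is an equivalence relation by [EE]: interchanging $x$ and $y$ in $x\doteq y$ gives symmetry, and changing $y$ to $x$ in $y\doteq z$ gives transitivity. Applying [EE] to one entry at a time, we also see that for tuples $t,t'$ over $R$,
\begin{equation}\label{exchange}
\text{if $t\in F$ and $t'(A)\approx t(A)$ for all $A\in R$, then $t'\in F$.}
\end{equation}
Let $\pi$ map each value to a fixed representative of its $\approx$-class.

\begin{lemma}\label{model}
The relation $r:=\pi(F)$ is contained in $F$ and satisfies $\Sigma$.
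\end{lemma}
\begin{proof}
The inclusion follows from \eqref{exchange}. Let $f$ embed the body $U$ of some $\tau\in\Sigma$ in $r$. Then $f$ maps $\Val(U)$ to representatives, and $f(U)\sub F$, so [CR] has been applied to $\tau$ and $f$.

If $\tau$ is $(U,x=y)$, this gives $f(x)\approx f(y)$. Both are representatives, so they are equal. If $\tau$ is $(U,U')$, it gives an extension $g$ of $f$ with $g(U')\sub F$. Then $\pi\circ g$ embeds $U'$ in $r$, and it still extends $f$ because $\pi$ fixes representatives.\qed
\end{proof}

\section{Completeness Theorem}

We illustrate the construction on the implication used in \cite[Example~5]{hannula15}.

\begin{ex}
Let $R=\{A,B,C,D\}$, and let $\Sigma$ consist of the tgd $A\twoheadrightarrow B|C$ and the egd $C\to D$. The goal is $(T,T')$, where $T=\{abcd,\,ab'c'd'\}$ and $T'=\{abc'd'\}$. Then $D_1$ contains $\inc{abc'e}$ for a new attribute $e$, $D_2$ contains $e\doteq d'$, and $D_3$ contains $\inc{abc'd'}$. So $T'\sub F$, and [CT] yields the goal. The row $abc'e$ is never removed from $F$; the map $\pi$ identifies it with $abc'd'$.
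\end{ex}

\begin{theorem}\label{complete}
Let $\Sigma\cup\{\sigma\}$ be a finite set of egd's and tgd's over $R$, with $\sigma$ proper. Then $\Sigma\models\sigma$ if and only if $\sigma$ has a safe deduction from $\Sigma$. In particular, $\Sigma\models\sigma$ implies $\Sigma\vdash\sigma$.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{sound}. For the other, assume $\Sigma\models\sigma$ and apply Section~\ref{saturation} to the body $T$ of $\sigma$. By Lemma~\ref{model} we have $r\models\sigma$. Since $T\sub F$, the valuation $\pi$ embeds $T$ in $r$.

If $\sigma$ is $(T,x=y)$, then $\pi(x)=\pi(y)$. As $x$ and $y$ are different values, $x\doteq y$ is in $\Delta$.

If $\sigma$ is $(T,T')$, then some $g$ agreeing with $\pi$ on $\Val(T)\cap\Val(T')$ satisfies $g(T')\sub r\sub F$. Let $u$ be the identity on this intersection and equal to $g$ on the rest of $\Val(T')$. Then $u(v)\approx g(v)$ for all $v\in\Val(T')$, so $u(T')\sub F$ by \eqref{exchange}. That is, all conjuncts of $\inc{u(T')}$ are in $\Delta$.

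In either case some $D_n$ contains these finitely many formulae as well as $(T^*,\{\id\})$. Conjoining them and applying [CT] yields $\sigma$. The deduction is safe, since it applies [CS] only to $T$.\qed
\end{proof}

\begin{remark}\label{degenerate}
The two kinds of improper goals are exceptions to the calculus itself. The egd $(T,x=x)$ is valid, but it cannot be derived from tgd's, since no rule produces an equality or an egd without having one as a premise. It follows at once by [CS] and [CT] if $x\doteq x$ is added as an axiom. For an empty body, [CS] yields $(\emptyset,\{\id\})$, which fails in the empty relation. In that case the completeness proof is unchanged, and the soundness proof shows that the goal holds in every non-empty model of $\Sigma$.
\end{remark}

\section{Typed dependencies}

The same proof covers the second calculus of \cite{hannula15}. For lists $\vec A_1,\ldots,\vec A_n$ of attribute sets $P_1,\ldots,P_n$, the \emph{embedded join dependency} ${\bowtie}(\vec A_i)_{i=1}^n$ holds in $r$ if $r|_{P_1\ldots P_n}$ is the natural join of the relations $r|_{P_i}$. For a tableau $U$ over $P$, with $\vec A$ listing $P$, put
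\[
J(U):=\bigwedge_{t\in U}\vec A\sub t(\vec A)\ \wedge\ {\bowtie}(t(\vec A))_{t\in U}.
\]
The rules [CS*] and [CT*] are [CS] and [CT] with $J(U)$ in place of $(U^*,\{\id\})$ and without the conditions on distinct values. In [CS*] the tableau $U$ must be typed. We write $\vdash^*$ for provability with these two rules in place of [CS] and [CT]. The next theorem applies in particular when all the dependencies are typed, which is the setting of \cite[Theorem~3]{hannula15}.

\begin{theorem}
Let $\Sigma\cup\{\sigma\}$ be a finite set of egd's and tgd's over $R$, where $\sigma$ is proper and has a typed body. Then $\Sigma\models\sigma$ if and only if $\Sigma\vdash^*\sigma$.
\end{theorem}
\begin{proof}
The completeness proof merely carries $(T^*,\{\id\})$ from [CS] to [CT], so it works equally with $J(T)$. In the soundness proof all start tableaux are now typed, and only the two uses of Lemma~\ref{full} have to be replaced.

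First, the relation $r'$ built for [CS] satisfies $J(U)$. Indeed, $r'|_S$ is the set of all embeddings of $U$ in $r$, restricted to $S$. For a row $s$, the embedding that sends each value in column $A$ to $s(A)$ maps every $t\in U$ to $s|_P$. This gives $\vec A\sub t(\vec A)$. A tuple over $S$ that agrees on each $\Val(\{t\})$ with some embedding is itself an embedding. This gives the join dependency.

Second, $r\models J(U)$ implies that $r$ is $U$-full. Let $h$ embed $U$ in $r$. For each $t\in U$, the ind $\vec A\sub t(\vec A)$ provides a row that agrees with $h$ on $\Val(\{t\})$. The join dependency then provides a row that agrees with $h$ on all of $S$.\qed
\end{proof}

\end{document}
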